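# Stepsize Thresholds of Differentially Private Gradient Tracking for Distributed Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the stepsize can be in the private least-squares solver of Liu, Wang, Guo, Wu and Su, where each of $n$ agents perturbs its $m\times m$ Hessian once and then runs gradient tracking. Two answers are given for well-conditioned local costs. The first applies to every connected network: convergence and divergence are governed by one explicit function of the Laplacian, and for $m\ge\log^2 n$ the two conditions match up to a constant factor in the noise level. In particular, the privacy noise and the spectral gap contribute additively to the iteration bound, whereas existing analyses multiply them. The second answer covers cycles and planar grids for every $m$. On a large cycle under strong privacy, the threshold has the exact order $\epsilon^4/(m+\log n)^2$. This far exceeds the stepsizes certified by the spectral gap. It also shows that every fixed stepsize eventually diverges as the network grows, although the perturbed problem remains strongly convex.

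## I. Introduction

Gradient tracking [2], [3] lets a network minimize a sum of local costs at a linear rate with a constant stepsize. To protect least-squares costs from eavesdroppers, Liu et al. [1] let each agent add truncated Laplacian noise [4] to its Hessian and Gaussian noise to its linear term, once, before iterating. They show convergence for stepsizes below some $\beta^\ast>0$, whose size is not studied. Its size matters, because under strong privacy the perturbed local Hessians are large and indefinite, and only their sum is positive definite.

The sharpest general guarantees we know that allow nonconvex local costs [5], [6] require a stepsize at most of order $\lambda_2/\ell_G$. Here $\lambda_2$ is the spectral gap and $\ell_G$ is the largest norm of a local Hessian. Recent work examines the gap dependence under gradient noise [7] and certifies stepsizes for scalar quadratics from worst-case heterogeneity [8]. Divergence without local Lipschitz conditions is shown in [9]. Closest in spirit is Vogels, Hendrikx and Jaggi [10], where an effective number of neighbors, computed from the whole spectrum, governs the stepsize of decentralized SGD. Their random costs are convex and redrawn at each iteration. In [1] the noise is indefinite and frozen, so an unlucky group of agents stays unlucky forever.

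We determine the effect of this frozen noise on $\beta^\ast$. We first reduce both convergence and divergence to the size of a locally averaged noise matrix. Estimating that matrix gives two-sided bounds on every graph. On cycles and grids, a rare-region argument then identifies the exact logarithmic dependence on $n$.

The rare-region mechanism is borrowed from the theory of Lifshitz tails for random Schrödinger operators [11], [12]; see [13] for localization in networked systems. That theory treats self-adjoint operators, while gradient tracking leads to a quadratic eigenvalue problem with complex roots. Our matrix estimate adapts the Gaussian moment comparisons of [14], [15] to Laplacian noise.

Section II formulates the problem. Sections III and IV treat general networks and low-dimensional lattices, Section V works out examples, and Section VI concludes. Proofs are in the Appendix.

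**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathrm{Diag}(M)$ for the diagonal part of $M$, and $M^\dagger$ for its pseudoinverse. A scalar added to a matrix means a multiple of the identity, and an $n\times n$ matrix $M$ acts on $\mathbb R^{nm}$ as $M\otimes I_m$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to constant factors.

## II. Problem Statement

Consider $n\ge2$ agents on a connected undirected graph with weights $w_{ij}\ge0$ and Laplacian $L$, whose eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Agent $i$ holds the cost $\frac12x^\top A_ix+B_i^\top x$ on $\mathbb R^m$.

**Assumption 1.** We have $\lambda_n\le3/2$, and $a\preceq A_i\preceq\bar a$ for all $i$, where $a>0$. Write $\kappa=\bar a/a$.

In the solver of [1], agent $i$ forms $G_i=A_i+\Omega_i$ and $H_i=B_i+\eta_i$. The $\eta_i$ are independent nondegenerate Gaussian vectors. The $\Omega_i$ are symmetric and independent of the $\eta_i$, and all their upper-triangular entries are i.i.d. With $G=\mathrm{diag}(G_1,\dots,G_n)$ and stacked vectors, the iteration is
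$$
\begin{aligned}
x(t+1)&=x(t)-Lx(t)-\beta s(t), & x(0)&=0,\\
s(t+1)&=s(t)-Ls(t)+G\big(x(t+1)-x(t)\big), & s(0)&=H.
\end{aligned}\tag{1}
$$

**Assumption 2.** The entries of $\Omega_i$ have a symmetric log-concave density with variance $\sigma^2$.

The noise of [1] has density proportional to $e^{-\epsilon|\gamma|/\mu}$ on $[-\bar\gamma,\bar\gamma]$ and satisfies Assumption 2. Its calibration for $(\epsilon,\delta)$-differential privacy under $\mu$-adjacency requires $\bar\gamma\ge\frac\mu\epsilon\log(1+\frac{e^\epsilon-1}{2\delta})$. Hence $\sigma\asymp\mu/\epsilon$ whenever $\delta\le\epsilon$.

**Definition 1.** Fix a realization of $G$. A stepsize $\beta$ is *convergent with rate* $r>0$ if $\sum_iG_i\succ0$ and, for every $H$ and $i$,
$$
\limsup_{t\to\infty}\|x_i(t)-x(\infty)\|^{1/t}\le1-r,\qquad x(\infty):=-\Big(\sum_jG_j\Big)^{-1}\sum_jH_j .
$$
It is *divergent* if $\limsup_t\|x(t)\|^{1/t}>1$ for all $H$ outside a hyperplane, hence almost surely. The *threshold* $\beta^\ast$ is the supremum of all $b\ge0$ such that every $\beta\in(0,b)$ is convergent.

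Positivity of $\sum_iG_i$ will be proved with high probability. Truncation alone gives only $\|\sum_i\Omega_i\|\le nm\bar\gamma$, rather than the bound $\sqrt n\,m\bar\gamma$ used in [1].

Our benchmark rate is
$$
r(\beta)=\frac18\min\Big\{\beta a,\ \frac{\lambda_2^2}{\beta\bar a}\Big\}.
$$
For $A_i=aI_m$ and small $\beta a$, this is the true order of the rate without noise. Indeed, the modes $1+\zeta$ of (1) then solve $(\zeta+\lambda_k)^2+\beta a\zeta=0$.

## III. Stepsize Threshold over General Networks

For $\omega>0$, let
$$
F_\omega=\omega(\omega+L)^{-1},\qquad X_\omega=F_\omega\Omega F_\omega,\qquad \Omega=\mathrm{diag}(\Omega_1,\dots,\Omega_n).
$$
The matrix $F_\omega$ is symmetric and stochastic. It averages over neighborhoods that grow as $\omega$ decreases. The following deterministic test uses $X_\omega$ in both directions.

**Lemma 1.** *Let Assumption 1 hold, and let the $\Omega_i$ be arbitrary symmetric matrices.*

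*i).* **(Convergence)** *If $\beta\bar a\le1/500$ and*
$$
\beta\|X_\omega\|\le\frac{\omega}{500\kappa}\quad\text{for all }\omega\ge\beta\bar a,\tag{2}
$$
*then $\beta$ is convergent with rate $r(\beta)$.*

*ii).* **(Divergence)** *If $\beta(\lambda_{\min}(X_\omega)+\bar a)<-\omega$ for some $\omega>0$, then $\beta$ is divergent.*

The noise variance that survives the averaging is measured by
$$
\nu(\omega)=\|F_\omega\,\mathrm{Diag}(F_\omega^2)\,F_\omega\|\in[1/n,1].
$$
For a noise-to-curvature ratio $\tau>0$, define
$$
\Phi(\tau)=\inf\Big\{\frac{\omega}{\tau\sqrt{\nu(\omega)}}\ :\ \omega>0,\ \tau\sqrt{\nu(\omega)}\ge1\Big\},
$$
with $\inf\emptyset=\infty$. This nonincreasing function depends only on the weighted graph.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is an absolute constant $C_1$ such that, with*
$$
\tau_+=\frac{C_1\sigma(\sqrt m+\log n)}{a},\qquad\tau_-=\frac{\sigma\sqrt m}{8\bar a},
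$$
*the following statements hold.*

*i).* **(Convergence)** *With probability at least $1-1/(nm)$, every stepsize $\beta\le\min\{1/500,\Phi(\tau_+)\}/\bar a$ is convergent with rate $r(\beta)$.*

*ii).* **(Divergence)** *With probability at least $1-C/m$, every stepsize $\beta>\Phi(\tau_-)/\bar a$ is divergent.*

For $m\ge\log^2n$ we have $\tau_+\le C\kappa\tau_-$, so the two statements match for bounded $\kappa$. On a vertex-transitive network, $\mathrm{Diag}(F_\omega^2)$ is a multiple of the identity, and therefore
$$
\nu(\omega)=\frac1n\sum_{k=1}^n\Big(\frac{\omega}{\omega+\lambda_k}\Big)^2.\tag{3}
$$
In that case $\omega/\sqrt{\nu(\omega)}$ is increasing. Thus, for $1<\tau<\sqrt n$, the value $\Phi(\tau)$ is simply the solution of $\nu(\omega)=\tau^{-2}$.

**Corollary 1.** *Let $\Lambda^2=\max_i((L^\dagger)^2)_{ii}$, and suppose $\tau_+^2\le n/2$. With probability at least $1-1/(nm)$, the stepsize*
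$$
\beta=\min\Big\{\frac1{500\bar a},\ \frac{\lambda_2}{\sqrt{a\bar a}},\ \frac1{\sqrt2\,\bar a\tau_+\Lambda}\Big\}
$$
*is convergent with a rate $r$ satisfying*
$$
\frac1r\le C\Big(\kappa+\frac{\sqrt\kappa}{\lambda_2}+\kappa\tau_+\Lambda\Big).\tag{4}
$$

**Remark 1.** Theorem 1 i) extends to the weaker hypothesis $\sum_iA_i\succ0$ of [1]. Let $a,\bar a$ be the extreme eigenvalues of $\bar A=\frac1n\sum_iA_i$, and absorb $\Xi=\mathrm{diag}(A_i-\bar A)$ into $\Omega$. With $J=\mathbf 1\mathbf 1^\top/n$, we have $J\Xi J=0$ and $\|F_\omega-J\|\le\omega/\lambda_2$. Hence $\|F_\omega\Xi F_\omega\|\le2\|\Xi\|\omega/\lambda_2$. It therefore suffices to double $C_1$ and also require $\beta\le\lambda_2/(2000\kappa\|\Xi\|)$, a condition that does not involve the noise.

**Remark 2.** Theorem 1 does not determine the threshold when $m$ is fixed and $n$ grows, as in the experiments of [1]. In that regime the most unlucky region of the network matters, which leads to the next section.

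## IV. Stepsize Threshold over Cycles and Grids

Let $\mathbb Z_N^d$ be the nearest-neighbor torus with $n=N^d$ agents, $N\ge3$, and a common edge weight $w\in[\frac1{8d},\frac3{8d}]$. The cycle with $w=0.3$ used in [1] is an example. The Laplacian eigenvalues are
$$
4w\sum_{j=1}^d\sin^2\frac{\pi k_j}N\asymp\frac{\|k\|^2}{N^2},\qquad k\in\mathbb Z^d,\quad -\frac N2<k_j\le\frac N2.\tag{5}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold on $\mathbb Z_N^d$ with $d\in\{1,2\}$, and put $v=\sigma^2(m+\log n)$.*

*i).* **(Strong noise)** *There is an absolute constant $C_0$ such that, if $\sigma\ge C_0\bar a$ and $v\le a^2\sqrt n$, then with probability at least $1-C/n$,*
$$
\frac c{\bar a}\Big(\frac{a^2}v\Big)^{2/d}\le\beta^\ast\le\frac C{\bar a}\Big(\frac{\bar a^2}v\Big)^{2/d}.
$$
*Moreover, every stepsize below the lower bound is convergent with rate $r(\beta)$, and every stepsize above the upper bound is divergent.*

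*ii).* **(Fixed noise)** *Fix $m,a,\bar a$ and any truncated Laplacian law with $m\bar\gamma>\bar a$. With probability tending to one as $n\to\infty$,*
$$
\beta^\ast\asymp(\log n)^{-2/d},
$$
*with constants depending on the fixed parameters. Again, every stepsize above the upper bound is divergent.*

**Remark 3.** On a cycle, for bounded $\kappa$ and $\sigma\asymp\mu/\epsilon$, statement i) reads
$$
\beta^\ast\asymp\frac{a^3\epsilon^4}{\mu^4(m+\log n)^2}.
$$
The gap-based guarantees reach only order $\epsilon/(\mu\sqrt m\,n^2)$. The instability comes from an arc of about $v/a^2$ agents whose averaged Hessian has a negative direction. When $\beta a$ exceeds the inverse square of the arc's length, errors grow there faster than consensus removes them.

## V. Case Studies

In this section $\kappa$ is bounded, and constants may depend on $\kappa$ and $d$.

**Dependence on topology.** Suppose $m\ge\log^2n$ and $C\le\tau\le c\sqrt n$, where $\tau=\sigma\sqrt m/a$. Inserting (5) into (3) and applying Theorem 1 gives the following orders, with probability at least $1-C/m$.

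| Network | $\nu(\omega)$ for $\omega\le1/2$ | $a\beta^\ast$ |
|---|---|---|
| Torus, $d=1,2,3$ | $1/n+\omega^{d/2}$ | $\tau^{-4/d}$ |
| Torus, $d=4$ | $1/n+\omega^2\log(1/\omega)$ | $1/(\tau\sqrt{\log\tau})$ |
| Torus, $d\ge5$, or any graph with $\lambda_2\asymp1$ | $1/n+\omega^2$ | $1/\tau$ |

For the non-transitive graphs in the last row, we use $\mathrm{tr}(F_\omega^2)/n\le\nu(\omega)\le1/n+\omega^2/\lambda_2^2$.

**Iteration count.** Since $\ell_G$ is at least of order $\sigma\sqrt m$, gap-based analyses give a time constant $1/r$ no better than $\tau/\lambda_2$. In the same regime as the table, Corollary 1 gives $O(1/\lambda_2+\tau\Lambda)$, and $\Lambda\le1/\lambda_2$ always.

On tori with $d\le3$, summability of $\|k\|^{-4}$ yields $\Lambda\le C/(\sqrt n\lambda_2)$. The time constant is then $O(1/\lambda_2)$, as without noise, which improves the earlier bounds by a factor as large as order $\sqrt n$. The restriction $\tau\le c\sqrt n$ is necessary up to a constant, since $\tau_-\ge\sqrt n$ gives $\Phi(\tau_-)=0$.

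**Restoring a fixed stepsize.** In the setting of Theorem 2 i), let the agents first average the matrices $G_i$ for $k$ rounds with $I-L/2$. This is post-processing and preserves $\sum_iG_i$, so the privacy guarantee and $x(\infty)$ are unchanged.

By (5), the entries of $(I-L/2)^k$ are at most $1/n+Ck^{-d/2}$. Take $k=\lceil C(v/a^2)^{2/d}\rceil$. Apply Lemma 2 i) of the Appendix to the square roots of the nonzero entries of each row, with $u=3\log(nm)$. With probability at least $1-C/n$, every averaged noise matrix then has norm at most $a/500$. Lemma 1 gives $\beta^\ast\ge1/(500\bar a)$. For fixed $m$ and noise level, this costs $O(\log^2n)$ preliminary matrix exchanges on a cycle.

## VI. Conclusion

The stepsize threshold of private gradient tracking is set by how far the frozen noise must be averaged before the true curvature dominates it. This gives matching conditions on every network when $m\ge\log^2n$, and the exact order on cycles and planar grids for every $m$. We have not determined the sharp dependence on $\kappa$, the threshold for small $m$ on general graphs, or whether (4) is optimal over all stepsizes.

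## Appendix

### A. Proof of Lemma 1

Let $P(\zeta)=(\zeta+L)^2+\beta\zeta G$, and call $\zeta\in\mathbb C$ a *root* if $P(\zeta)$ is singular.

**Fact 1.** *If $\sum_iG_i\succ0$ and all nonzero roots satisfy $|1+\zeta|\le1-r$, then $\beta$ is convergent with rate $r$.*

Put $e=x-\mathbf 1\otimes x(\infty)$. The pair $(e,s)$ obeys the linear recursion (1) and stays in the invariant subspace $\sum_is_i=\sum_iG_ie_i$. An eigenvector in this subspace with eigenvalue $1+\zeta$ satisfies
$$
(\zeta+L)e=-\beta s,\qquad(\zeta+L)s=\zeta Ge.
$$
Thus $e\ne0$ and $P(\zeta)e=0$. If $\zeta=0$, then $e=\mathbf 1\otimes y$ and $s=0$, so $\sum_iG_iy=0$, which is impossible. Fact 1 follows.

**Fact 2.** *If $P(\omega)$ has a negative eigenvalue for some $\omega>0$, then $\beta$ is divergent.*

Since $P(\zeta)\succ0$ for large real $\zeta$, there are $\zeta>\omega$ and a real $\psi\ne0$ with $P(\zeta)\psi=0$. Let $\Delta$ be the forward difference in time. By (1),
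$$
\Delta^2x+(2L+\beta G)\Delta x+L^2x=0.
$$
Hence $q=\psi^\top[\Delta x+(\zeta+2L+\beta G)x]$ satisfies $\Delta q=\zeta q$. As $q(0)=-\beta\psi^\top H$, Fact 2 follows.

*i).* Write $\omega_0=\beta\bar a$ and $r=r(\beta)$, and note that $r\le\lambda_2/8$. The matrix $\frac1n\sum_i\Omega_i$ is the compression of $X_{\omega_0}$ to $\ker L$. By (2), its norm is at most $a/500$, so $\sum_iG_i\succ0$.

Suppose that $P(\zeta)\psi=0$ with $\|\psi\|=1$, $\zeta\ne0$ and $|1+\zeta|>1-r$. By Fact 1, it suffices to reach a contradiction.

*Step 1: the vector $\psi$ sees positive curvature.* For $\lambda\in[\lambda_2,3/2]$,
$$
|\zeta+\lambda|\ge1-r-|1-\lambda|\ge\lambda/3-\lambda/8\ge\lambda/5.
$$
Consequently $|\zeta|+\lambda\le11|\zeta+\lambda|$ for every eigenvalue $\lambda$ of $L$, including zero. Set
$$
R=\frac{(\zeta+L)^2}{\zeta},\qquad\omega=\max\{|\zeta|,\omega_0\},\qquad D=\frac{(\omega+L)^2}{\omega},\qquad E=\psi^*D\psi.
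$$
Write $R=U|R|$, where $U$ is a unitary function of $L$. Then
$$
D\preceq\omega_0+\frac{(|\zeta|+L)^2}{|\zeta|}\preceq\omega_0+121|R|.\tag{6}
$$
Since $D=\omega F_\omega^{-2}$, hypothesis (2) gives
$$
\beta\|D^{-1/2}\Omega D^{-1/2}\|\le\frac1{500\kappa}.\tag{7}
$$
Multiply $R\psi=-\beta G\psi$ by $(U\psi)^*$. As $U$ commutes with $D$, (7) yields $\psi^*|R|\psi\le\omega_0+E/500$. By (6), $E\le122\omega_0+121E/500$, so $E\le161\omega_0$. It follows that $|\zeta|\le E<1/2$. Using (7) again,
$$
g:=\beta\psi^*G\psi\ge\beta a-\frac{161\omega_0}{500\kappa}\ge\frac{\beta a}2.
$$

*Step 2: the root is real.* With $l_1=\psi^*L\psi$ and $l_2=\psi^*L^2\psi\le2l_1$, we have
$$
\zeta^2+(2l_1+g)\zeta+l_2=0.
$$
If $\zeta$ were nonreal, its conjugate would be the other solution, giving
$$
|1+\zeta|^2=1-2l_1-g+l_2\le1-\beta a/2\le(1-r)^2.
$$
So $\zeta$ is real. It is negative because the coefficients are nonnegative. Since $|\zeta|<1/2$, we obtain $-r<\zeta<0$, and hence $\omega=\omega_0$.

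*Step 3: there is no root in $(-r,0)$.* The matrix $T=R+\beta G$ is now symmetric. Its compression to $\ker L$ is at least $-r+499\beta a/500>0$.

On $(\ker L)^\perp$ we have $R\preceq-3L^2/(4r)$, since $|\zeta|<r\le\lambda_2/8$. On that subspace, both $\omega_0$ and $L^2/\omega_0$ are at most $L^2/(8r)$. By (7), the compression of $\beta G$ to it is therefore at most
$$
\omega_0+\frac D{500}\preceq\omega_0+\frac{2\omega_0+2L^2/\omega_0}{500}\preceq\frac{L^2}{4r}.
$$
Thus the compression of $T$ to $(\ker L)^\perp$ is negative definite. Splitting $\psi=\psi_0+\psi_1$ along the two subspaces gives the contradiction
$$
0=\mathrm{Re}\,(\psi_0-\psi_1)^*T\psi=\psi_0^*T\psi_0-\psi_1^*T\psi_1>0.
$$

*ii).* We have $F_\omega P(\omega)F_\omega\preceq\omega(\omega+\beta\bar a+\beta X_\omega)$, so Fact 2 applies. ∎

### B. A Random Matrix Estimate

We use three published results.

* **Log-concavity** [16]. Convolution preserves log-concavity. A centered log-concave variable $\gamma$ with standard deviation $\sigma$ has density at most $1/\sigma$ and satisfies $\mathbb E|\gamma|^j\le j!(C\sigma)^j$.
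* **Expected norm** [17]. A matrix $Z$ with independent centered entries satisfies
$$
\mathbb E\|Z\|\le C\Big[\max_i\Big(\sum_j\mathbb EZ_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EZ_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EZ_{ij}^4\Big)^{1/4}\Big].
$$
* **Concentration** [18]. Let $h$ be a function of independent variables with density $e^{-|\gamma|}/2$. If $h$ is $\alpha_2$-Lipschitz in $\ell_2$ and $\alpha_1$-Lipschitz in $\ell_1$, then
$$
\mathbb P(h\ge\mathbb Eh+t)\le\exp\big(-c\min\{t^2/\alpha_2^2,\ t/\alpha_1\}\big).
$$

**Lemma 2.** *Let Assumption 2 hold, and let $f_1,\dots,f_n$ be nonzero vectors in a Euclidean space with $f_i^\top f_j\ge0$. Put*
$$
X=\sum_if_if_i^\top\otimes\Omega_i,\quad M=\sum_i\|f_i\|^2f_if_i^\top,\quad\theta=\max_i\|f_i\|^2,\quad\nu=\|M\|\ge\theta^2.
$$

*i). For $u\ge1$, with probability at least $1-nme^{-u}$,*
$$
\|X\|\le C\sigma\big(\sqrt{\nu(m+u)}+\theta u\big).
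$$

*ii). With probability at least $1-C/m$, we have $\lambda_{\min}(X)\le-\sigma\sqrt{m\nu}/4$.*

*Proof. i).* The quantity $\mathbb E\,\mathrm{tr}X^{2p}$ is a polynomial with nonnegative coefficients in the even moments of the noise. At the cost of a factor $(C\sigma)^{2p}$, we may therefore take the noise density to be $e^{-|\gamma|}/2$. Its odd cumulants vanish and its even cumulants are positive.

With cyclic indices, the moment–cumulant formula gives
$$
\mathbb E\,\mathrm{tr}X^{2p}=\sum_\pi W_\pi S_\pi,\qquad
S_\pi=\sum_{\substack{i_1,\dots,i_{2p}\\ \text{constant on blocks of }\pi}}\ \prod_{j=1}^{2p}f_{i_j}^\top f_{i_{j+1}}.\tag{8}
$$
Here $\pi$ ranges over partitions of $\{1,\dots,2p\}$ into even blocks. The weight $W_\pi\ge0$ is the product of the block cumulants times the number of $q\in\{1,\dots,m\}^{2p}$ for which $\{q_j,q_{j+1}\}$ is constant on each block. It depends on neither $n$ nor the $f_i$.

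We claim that, if $\pi$ has $k$ blocks, then
$$
S_\pi\le n\nu^k\theta^{2p-2k}.\tag{9}
$$
Put $\hat f_i=f_i/\|f_i\|$, and identify the vertices of the $2p$-cycle according to $\pi$. Then $S_\pi$ is a sum over labelings of the resulting multigraph. An edge with end labels $i,j$ contributes $\hat f_i^\top\hat f_j\ge0$. A block $B$ labeled $i$ contributes $\|f_i\|^{2|B|}\le\theta^{|B|-2}\|f_i\|^4$. We factor out $\theta^{2p-2k}$ and keep the vertex weights $\|f_i\|^4$.

The multigraph is connected and Eulerian, hence bridgeless. It can therefore be built from one vertex by adding ears [19]: paths with new interior vertices and old, possibly equal, endpoints. Remove the ears in reverse order. Summing over the $l\ge0$ interior labels of an ear with end labels $i,j$ gives $\hat f_i^\top M^l\hat f_j\le\nu^l$, and all remaining factors are nonnegative. The last vertex contributes $\sum_i\|f_i\|^4\le n\nu$. This proves (9).

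Let $K=\lceil\nu/\theta^2\rceil\le2\nu/\theta^2$, and let $Y$ be $\theta$ times a sum of $K$ independent copies of $\Omega_1$. Expansion (8) for $Y$ has $S_\pi=K^k\theta^{2p}$. Hence
$$
\mathbb E\,\mathrm{tr}X^{2p}\le n\,\mathbb E\,\mathrm{tr}Y^{2p}\le nm\,\mathbb E\|Y\|^{2p}.
$$
Applying [17] to the two triangular parts of $Y$ gives $\mathbb E\|Y\|\le C\theta\sqrt{Km}$. Applying [18] with $\alpha_2=\theta\sqrt{2K}$ and $\alpha_1=\theta$ then gives
$$
(\mathbb E\|Y\|^{2p})^{1/2p}\le C\big(\sqrt{\nu(m+p)}+\theta p\big).
$$
Markov's inequality with $p=\lceil u\rceil$ proves i).

*ii).* We may assume $m\ge2$. Let $\xi$ be a unit top eigenvector of $M$, and let $\mathbf e_q$ be the coordinate vectors of $\mathbb R^m$. Put
$$
\phi=\xi\otimes\mathbf e_1,\qquad Z_q=\sum_i(\Omega_i)_{q1}f_if_i^\top\xi,\qquad Z=\sum_{q=2}^mZ_q\otimes\mathbf e_q.
$$
The $Z_q$ are independent, with $\mathbb E\|Z_q\|^2=\sigma^2\nu$ and $\mathbb E\|Z_q\|^4\le C\sigma^4\nu^2$. By Chebyshev's inequality, $\|Z\|\ge\sigma\sqrt{m\nu}/2$ with probability at least $1-C/m$. With $\chi=Z/\|Z\|$, the unit vector $(\phi-\chi)/\sqrt2$ gives
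$$
\lambda_{\min}(X)\le\tfrac12(\phi^\top X\phi+\chi^\top X\chi)-\|Z\|.\tag{10}
$$
For a fixed unit vector $y$, put $y_i=(f_i^\top\otimes I_m)y$. Then $y^\top Xy$ is centered, with variance at most
$$
2\sigma^2\sum_i\|y_i\|^4\le2\sigma^2\sum_i\|f_i\|^2\|y_i\|^2\le2\sigma^2\nu.
$$
This applies to $\phi$. It also applies to $\chi$ conditionally on $Z$, since $\chi$ is supported on the coordinates $q\ge2$ and $Z$ depends only on the first columns of the $\Omega_i$. Thus both quadratic forms in (10) are at most $\sigma\sqrt{m\nu}/4$ with probability at least $1-C/m$. ∎

### C. Proof of Theorem 1 and Corollary 1

Lemma 2 applies to $X_\omega$ with the columns of $F_\omega$ as the $f_i$. Its parameters are $\nu(\omega)$ and $\theta(\omega)=\max_i(F_\omega^2)_{ii}$. They satisfy $\theta^2\le\nu\le\theta$, with $\nu=\theta$ on vertex-transitive networks.

*i).* The matrices $F_\omega$ commute and increase from $\mathbf 1\mathbf 1^\top/n$ to $F_\infty=I$. Hence
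$$
\nu(\omega)=\|\mathrm{Diag}(F_\omega^2)^{1/2}F_\omega\|^2
$$
is continuous and nondecreasing, from $1/n$ to $1$. The norm $\|X_\omega\|$ is also nondecreasing, since $\|F_\omega F_{\omega'}^{-1}\|\le1$ for $\omega\le\omega'$.

Choose points at which $\nu$ takes the values $2/n,4/n,\dots$ that are below $1$, and add the point $\infty$. There are at most $n$ points. Every $\omega$ lies below one of them at which $\nu$ is at most $2\nu(\omega)$. Apply Lemma 2 i) at these points with $u=3\log(nm)$. With probability at least $1-1/(nm)$, for all $\omega>0$,
$$
\|X_\omega\|\le C\sigma\Big(\sqrt{\nu(\omega)(m+u)}+u\sqrt{\nu(\omega)}\Big).\tag{11}
$$
On a vertex-transitive network, the same argument gives
$$
\|X_\omega\|\le C\sigma\Big(\sqrt{\nu(\omega)(m+u)}+u\,\nu(\omega)\Big).\tag{12}
$$
For $C_1$ large enough, (11) implies $\|X_\omega\|\le a\tau_+\sqrt{\nu(\omega)}/500$. If $\beta\bar a\le\Phi(\tau_+)$, the definition of $\Phi$ gives
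$$
\tau_+\sqrt{\nu(\omega)}\le\max\{1,\ \omega/(\beta\bar a)\}.
$$
So (2) holds, and Lemma 1 i) applies.

*ii).* Fix $\omega$ with $\tau_-\sqrt{\nu(\omega)}\ge1$. By Lemma 2 ii), with probability at least $1-C/m$,
$$
\lambda_{\min}(X_\omega)+\bar a\le\bar a-2\bar a\tau_-\sqrt{\nu(\omega)}\le-\bar a\tau_-\sqrt{\nu(\omega)}.
$$
By Lemma 1 ii), every $\beta>\omega/(\bar a\tau_-\sqrt{\nu(\omega)})$ is then divergent. The events "every $\beta>b$ is divergent" decrease as $b$ decreases, so the probability bound passes to the infimum over $\omega$. ∎

For Corollary 1, note that $\nu(\omega)\le\theta(\omega)\le1/n+\omega^2\Lambda^2$. If $\tau_+^2\nu(\omega)\ge1$, then $1/n\le\nu(\omega)/2$, so $\nu(\omega)\le2\omega^2\Lambda^2$. Hence $\Phi(\tau_+)\ge1/(\sqrt2\tau_+\Lambda)$, and Theorem 1 i) covers the stated stepsize. For this stepsize $r(\beta)=\beta a/8$, which gives (4). ∎

### D. Proof of Theorem 2

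We may assume that $n$ is large, by adjusting the constant in the probability bound.

*i). Convergence.* This part uses only $\sigma\ge a$ and $v\le a^2\sqrt n$. By (3) and (5),
$$
\nu(\omega)\le\frac1n+\frac1n\sum_{k\in\mathbb Z^d\setminus\{0\}}\Big(1+\frac{c\|k\|^2}{N^2\omega}\Big)^{-2}\le\frac1n+C\omega^{d/2}.
$$
Put $\hat v=v/a^2\ge1$. Since $u\le3(m+\log n)$ and $\sigma\ge a$, (12) gives
$$
\|X_\omega\|\le Ca\big(\sqrt{\hat v\nu(\omega)}+\hat v\nu(\omega)\big).
$$
Let $\beta\bar a\le(c_1/\hat v)^{2/d}$ and $\omega=h\beta\bar a$ with $h\ge1$. As $d\le2$, we have $\hat v\nu(\omega)\le(n^{-1/2}+Cc_1)h$. For small $c_1$ and large $n$, it follows that $\|X_\omega\|\le ah/500$ and $\beta\bar a\le1/500$. These are the hypotheses of Lemma 1 i).

*Divergence.* Let $\ell$ be a positive multiple of $4$ with $\ell^d\le\sqrt n$. The torus contains at least $\sqrt n/4$ disjoint boxes of side $\ell$. On each box, in local coordinates $0\le j_k<\ell$, define the unit vector
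$$
\varphi(j)\propto\prod_{k=1}^d\sin^2(\pi j_k/\ell),
$$
extended by zero. The unnormalized function has norm $(3\ell/8)^{d/2}$ and second differences of size at most $2\pi^2/\ell^2$. Thus $0<\|L\varphi\|\le C/\ell^2$. The $(\ell/2)^d$ *central* sites, with $\ell/4\le j_k<3\ell/4$, have $\varphi(j)^2\ge c\ell^{-d}$.

Put $Y=\sum_j\varphi(j)^2\Omega_j$, fix $b>0$, and call the box *bad* if $\lambda_{\min}(Y)\le-\bar a-b$. For a bad box, let $y$ be a corresponding unit eigenvector. With $\psi=\varphi\otimes y$ and $\omega=\|L\varphi\|$,
$$
\psi^\top P(\omega)\psi\le4\omega^2-\beta\omega b.
$$
By Fact 2, a single bad box makes every $\beta>C/(b\ell^2)$ divergent. The boxes are independent. If each is bad with probability at least $n^{-1/4}$, then a bad box exists with probability at least $1-\exp(-n^{1/4}/4)$.

Take $b=\bar a$, and let $\ell$ be the largest multiple of $4$ with $\ell^d\le c_2v/\bar a^2$, where $c_2\le1$ is a small absolute constant fixed below. Choosing $C_0^2=16/c_2$ ensures that $\ell\ge4$ and
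$$
4\log n\le\frac{c_2v}{4\bar a^2}\le\ell^d\le\sqrt n.
$$
We distinguish two cases.

* Suppose $m\ge\log n$. Apply Lemma 2 ii) to the nonzero scalars $f_j=\varphi(j)$, for which $\nu=\sum_j\varphi(j)^4\ge\ell^{-d}$. With probability at least $1/2$, we get $\lambda_{\min}(Y)\le-c\sqrt{v/\ell^d}$.
* Suppose $m<\log n$, and put $k=\lfloor(\log n)/8\rfloor$. Partition the box into $k$ groups, each containing at least $(\ell/2)^d/(2k)$ central sites. Each group contributes to $Y_{11}$ an independent symmetric log-concave variable of variance at least $c\sigma^2/(k\ell^d)$. By the density bound, such a variable falls below $-1/4$ times its standard deviation with probability at least $1/4$. Thus, with probability at least $4^{-k}\ge n^{-1/4}$,
$$
\lambda_{\min}(Y)\le Y_{11}\le-c\sigma\sqrt{k/\ell^d}\le-c\sqrt{v/\ell^d}.
$$

In both cases $\lambda_{\min}(Y)\le-c\bar a/\sqrt{c_2}$, with $c$ independent of $c_2$. Choose $c_2$ so that this is at most $-2\bar a$. The box is then bad with probability at least $n^{-1/4}$, and $C/(\bar a\ell^2)$ gives the stated upper bound.

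*ii).* For convergence, repeat the argument of i) after replacing $\sigma$ by $\max\{\sigma,a\}$ in (12) and in $v$.

For divergence, fix $\gamma'\in(\bar a/m,\bar\gamma)$ and put $b=m\gamma'-\bar a>0$. With some probability $q\in(0,1)$ independent of $n$, all entries of $\Omega_j$ are at most $-\gamma'$. If this happens at every site of a box, then $\mathbf 1^\top Y\mathbf 1/m\le-m\gamma'$, so the box is bad. Take the largest multiple $\ell$ of $4$ with $q^{\ell^d}\ge n^{-1/4}$. Then $\ell^d\asymp\log n$, and the bad-box argument completes the proof. ∎
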